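# Tight Gaps Between Optimal Decision Trees and Decision Trees on Minimal Support Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $n$ examples with binary features, we determine how far from optimal a decision tree can be forced to be if it may only use the features of a best minimal support set. For height, the worst-case factor is $(1+o(1))\,n/\log n$; the earlier construction gave $\Omega(\log n/\log\log n)$. For size, we find the exact factor for every $n\ge4$. We then allow $r$ further features and assume that a positive and a negative example differ in at most $\delta\ge2$ features. In this setting we determine both factors up to absolute constants, for all $n$, $r$ and $\delta$. For $r=0$ and fixed $\delta$ they are $\Theta(n^{1-1/\lfloor\delta/2\rfloor})$ for size and $\Theta(n^{1-1/\lceil\delta/2\rceil})$ for height.

## 1 Approximation

A *classification instance* (CI) $E$ is a finite set of positive and negative examples with a finite set $\mathrm{feat}(E)$ of binary features. Let $\Delta(p,q)$ be the set of features on which a positive example $p$ and a negative example $q$ differ. We assume that both signs occur and that no $\Delta(p,q)$ is empty. The *maximum difference* $\delta(E)$ is the largest $|\Delta(p,q)|$. A *support set* is a set of features that meets every $\Delta(p,q)$, and *minimal* refers to inclusion. Logarithms have base 2.

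A *decision tree* (DT) $T$ sends an example left or right according to whether the tested feature is 0 or 1. It is a DT *for* $X\subseteq E$ if every example of $X$ reaches a leaf of its own sign. The set $\mathrm{feat}(T)$ of features of a DT for $E$ is a support set. We write $\|T\|$ for the number of inner nodes, so $T$ has $\|T\|+1$ leaves and *size* $2\|T\|+1$. Its *height* is the largest number of arcs on a root-to-leaf path.

Let $dts(X,S)$ and $dth(X,S)$ be the least size and the least height of a DT for $X$ with features in $S$. We omit $S$ when all features are allowed. For an integer $r\ge0$ put
$$dts_r(E)=\min_{S,R}\,dts(E,S\cup R),\qquad dth_r(E)=\min_{S,R}\,dth(E,S\cup R),$$
where $S$ ranges over the minimal support sets and $R$ over the sets of at most $r$ features. The worst-case gaps are
$$G_s(n,r,\delta)=\max_E\frac{dts_r(E)}{dts(E)},\qquad G_h(n,r,\delta)=\max_E\frac{dth_r(E)}{dth(E)},$$
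taken over all CIs with $|E|\le n$ and $\delta(E)\le\delta$. We write $G_s(n)$ and $G_h(n)$ when $r=0$ and $\delta$ is unrestricted.

**Earlier work.** Ordyniak and Szeider [2] used minimal support sets and the maximum difference to obtain fixed-parameter algorithms for optimal DTs; see also [3, 4, 5]. The closest results to ours are Theorems 4 and 7 of [1], which give
$$G_s(2^k)\ge\frac{2^{k+1}-1}{2k+5},\qquad G_h(2^k)=\Omega\Big(\frac{k}{\log k}\Big).$$
The first numerator is printed as $2^{k+2}-1$ in [1]. However, a complete DT on $k$ features has $2^{k+1}-1$ nodes, and Theorem 7(a) below excludes the larger value for binary features. Heights in [1] count nodes instead of arcs, which does not affect Theorem 14.

As we recall it, Eiben, Ordyniak, Paesani and Szeider [3] give examples of the same kind. They also observe that the loss is at most exponential in the optimum for binary features, and is not bounded in terms of the optimum for large domains. Our proofs do not depend on these results.

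**Results.** For an integer $t\ge1$ let
$$\kappa(n,t)=\min_{j\in[t]}\;j\,n^{1/j}.$$
This is $\Theta(n^{1/t})$ for fixed $t$, and $\Theta(\log n)$ for $t\ge\log n$. Theorems 7 and 14 show that, for all $n\ge2$, $r\ge0$ and $\delta\ge2$,
$$G_s(n,r,\delta)=\Theta\Big(1+\frac{n}{r+\kappa(n,\lfloor\delta/2\rfloor)}\Big),\qquad G_h(n,r,\delta)=\Theta\Big(1+\frac{n}{r+\kappa(n,\lceil\delta/2\rceil)}\Big),$$
with absolute constants. For $r=0$, the size gap is thus bounded exactly when $\delta\le3$, and the height gap exactly when $\delta\le2$. Beyond these thresholds, a constant factor can only be guaranteed with $\Omega(n)$ further features.

In the setting of [1] we prove
$$G_s(2^k)=\frac{2^{k+1}-1}{2k+3}\quad(k\ge2),\qquad G_h(n)=\frac{n}{\log n+2\sqrt{\log n}-\frac12\log\log n+O(1)}.$$
So the corrected size bound of [1] was already asymptotically optimal in that setting, while the height bound improves exponentially.

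Our size instances extend the idea of [1] of adding a helper feature to parity. Our height instances use the classical addressing (multiplexer) idea. Lemma 1 adapts the standard device of fixing a farthest pair, and the exponent $\delta/2$ is analogous to the one in Kleitman's diameter theorem [6]. Simply counting examples, as in [5], would give the exponent $\delta$. Inequality (2) is the familiar count for trees of bounded rank, cf. [7].

**Common tools.** A DT for $X$ is *reduced* if every inner node is reached by examples of $X$ of both signs and sends some example of $X$ to each child. To *reduce* a DT, replace each subtree reached by only one sign with a leaf, and bypass each node that sends all its examples the same way. This does not increase the size, the height or the feature set. Every surviving inner node is reached by the same examples of $X$ as before.

A reduced DT repeats no feature on a path. Hence, for every support set $S$ and every non-empty $X\subseteq E$,
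$$dts(X,S)\le2\min\{|X|,2^{|S|}\}-1,\qquad dth(X,S)\le\min\{|X|-1,|S|\}.\tag{1}$$

A node *has $i$ turns* if the path from the root to it contains exactly $i$ right arcs. Let $B(m,t)=\sum_{i=0}^t\binom mi$. In a tree of height at most $m$, the number of inner nodes with fewer than $t$ turns is at most
$$\sum_{i<t}\ \sum_{d<m}\binom di=B(m,t)-1.\tag{2}$$

Let $F$ be a support set. A positive example $p_0$ and a negative example $q_0$ form a *far pair for $F$* if $K=\Delta(p_0,q_0)\cap F$ is as large as possible. Negating a feature changes no optimal size or height, so we assume that every feature is 0 on $p_0$. A *cell* is a maximal set of examples that agree on $K$. For an example $e$, let $w_F(e)$ be the number of features of $F\setminus K$ that are 1 on $e$.

► **Lemma 1.** *Let $p$ be a positive and $q$ a negative example of the same cell $X$.*

*(a) We have $w_F(p)+w_F(q)\le|K|$.*

*(b) If $p$ and $q$ reach a common node with $i$ turns in a reduced DT for $X$ with features in $F$, then $w_F(p)+w_F(q)\ge2i+1$.*

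**Proof.** Let $c$ be the number of features of $K$ that are 1 on $X$. Within $F$, the example $q_0$ is 1 exactly on $K$. Therefore
$$|\Delta(p,q_0)\cap F|=w_F(p)+|K|-c,\qquad|\Delta(p_0,q)\cap F|=w_F(q)+c.$$
Both numbers are at most $|K|$, and adding them gives (a).

A reduced DT for $X$ uses no feature of $K$ and repeats no feature on a path. So in (b) there are $i$ features of $F\setminus K$ that are 1 on both $p$ and $q$. As $F$ is a support set, a further feature of $F\setminus K$ is 1 on exactly one of them. ◀

► **Lemma 2.** *If $N,m,t$ are positive integers with $N\le\min\{n,\,2^m,\,16^tB(m,t)\}$, then $N/m\le48\,n/\kappa(n,t)$.*

**Proof.** If $m\ge t$, the standard estimate $B(m,t)\le(3m/t)^t$ gives $tN^{1/t}\le48m$. If $m<t$, we use $mN^{1/m}\le2m$. In both cases $\kappa(N,t)\le48m$. The claim follows because $N/\kappa(N,t)=\max_{j\in[t]}N^{1-1/j}/j$ is non-decreasing in $N$. ◀

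### 1.1 For Size

Let $k,b\ge1$, and let $\mathcal D$ be a family of subsets of $[k]$ that is closed under taking subsets. Let $z\in\mathcal D$ satisfy $z\triangle\{i\}\in\mathcal D$ for all $i\in[k]$.

The examples of the CI $P=P(\mathcal D,z,b)$ are the sets $x\in\mathcal D$. A set $x$ is negative if $|x|\equiv|z|\pmod2$ and positive otherwise. For $i\in[k]$, the feature $f_i$ is 1 on the sets that contain $i$. We divide the negative examples other than $z$ as evenly as possible into $b$ groups, and let the feature $g_j$ be 1 exactly on group $j$. Put $S_k=\{f_1,\dots,f_k\}$.

► **Lemma 3.** *The CI $P$ has exactly one minimal support set, namely $S_k$. If all sets of $\mathcal D$ have at most $t$ elements, then $\delta(P)\le2t$.*

**Proof.** The features of $S_k$ distinguish all examples. The examples $z$ and $z\triangle\{i\}$ have opposite signs and differ only in $f_i$, so every support set contains $S_k$.

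Two sets of opposite signs have sizes of different parity, so they differ in at most $2t-1$ features of $S_k$. They also differ in at most one $g_j$. ◀

► **Lemma 4.** *We have $dts_0(P)=2|\mathcal D|-1$. If $b=2r+1$ and $P$ has $M>b$ negative examples, then $dts_r(P)\ge M/4$.*

**Proof.** By Lemma 3 it suffices to consider a DT for $P$ with features in $S_k\cup R$, where $R\subseteq\{g_1,\dots,g_b\}$. Let $U$ be the set of examples on which all features of $R$ are 0. It contains every positive example.

Suppose that distinct $x,y\in U$ reach the same leaf. By symmetry we may pick $i\in x\setminus y$. Then $f_i$ is not tested on the path to this leaf. The example $x'=x\setminus\{i\}$ has the opposite sign, so it does not reach the leaf. It follows that $x'\notin U$.

If $R=\emptyset$ this is impossible. All examples then reach different leaves, and together with (1) this proves the first claim.

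In general, $x'\notin U$ means that $x'$ is negative, so $x$ and $y$ are positive. Hence the negative examples of $U$ reach different leaves. Under the assumptions of the second claim, each group has at least $c=\lfloor(M-1)/b\rfloor\ge1$ members, and $M\le b(c+1)\le2bc$. If $|R|\le r$, more than $b/2$ groups lie in $U$. So there are at least $bc/2\ge M/4$ leaves. ◀

Let $T_P$ be the DT that tests $g_1,\dots,g_b,f_1,\dots,f_k$ in this order and stops at the first feature on which the example differs from $z$. It answers positive if that feature is some $f_i$. It answers negative if that feature is some $g_j$, or if there is no such feature.

► **Lemma 5.** *The tree $T_P$ is a DT for $P$, and so $dts(P)\le2(k+b)+1$.*

**Proof.** The example $z$ passes all $k+b$ tests. Every other negative example stops at the feature of its group. A positive example agrees with $z$ on all $g_j$ and stops at some $f_i$. ◀

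We now turn to the upper bound. When $\delta$ is odd, Lemma 1 alone gives the exponent $\lceil\delta/2\rceil$. To reach $\lfloor\delta/2\rfloor$, we charge the nodes with the most turns to an unrestricted DT.

► **Lemma 6.** *Let $\delta\ge2$, $t=\lfloor\delta/2\rfloor$ and $\delta(E)\le\delta$. Let $T$ be a DT for $E$ and $S$ any support set. Then $E$ has a DT with features in $S$ and at most $2^\delta\big(\|T\|+B(|S|,t)\big)$ leaves.*

**Proof.** Take a far pair $p_0,q_0$ for $S$. Our tree first tests all features of $K$, of which there are at most $\delta$. It remains to give each cell $X$ a DT with features in $S$ and at most $\|T\|+B(|S|,t)-1$ inner nodes.

Suppose that $|K|\le2t$, and take any reduced DT for $X$ with features in $S$. Its height is at most $|S|$, and by Lemma 1 all its inner nodes have fewer than $t$ turns. So (2) gives the bound.

Otherwise $|K|=2t+1=\delta$. Then $\Delta(p_0,q_0)=K$, so $p_0,q_0$ is also a far pair for $F=\mathrm{feat}(E)$, with the same cells. Call an example *plain* if it is 0 on every feature outside $S$. Obtain $T'$ from $T$ by replacing each node whose feature is outside $S$ with its left subtree. Then $T'$ has features in $S$ and classifies all plain examples correctly.

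Replace every leaf of $T'$ by a DT with features in $S$ for the examples of $X$ that reach it. Reduce the whole tree with respect to $X$, and call the result $T_X$. At most $\|T\|$ inner nodes of $T_X$ come from $T'$.

Let $v$ be any other inner node of $T_X$. It is reached by a positive $p\in X$ and a negative $q\in X$ that end in the same leaf of $T'$. Thus $p$ and $q$ are not both plain. If $v$ has $i$ turns in $T_X$, then Lemma 1(b) for $S$ and Lemma 1(a) for $F$ give
$$2i+1\le w_S(p)+w_S(q)<w_F(p)+w_F(q)\le2t+1.$$
Hence $i<t$. Since $T_X$ has height at most $|S|$, there are at most $B(|S|,t)-1$ such nodes $v$ by (2). ◀

► **Theorem 7.** *For CIs with binary features the following hold.*

*(a) For every $n\ge4$,*
$$G_s(n)=\max_{k\ge1}\frac{2\min\{n,2^k\}-1}{2k+3}.$$
*In particular, $G_s(2^k)=(2^{k+1}-1)/(2k+3)$ for $k\ge2$.*

*(b) For all $n\ge2$, $r\ge0$ and $\delta\ge2$, with absolute constants,*
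$$G_s(n,r,\delta)=\Theta\Big(1+\frac{n}{r+\kappa(n,\lfloor\delta/2\rfloor)}\Big).$$

**Proof.** (a) The maximum is at least 1, as $k=2$ shows. Let $|E|\le n$ and $dts_0(E)>dts(E)$, and let $T$ be a smallest DT for $E$. The support set $\mathrm{feat}(T)$ is not minimal. So it contains a minimal support set with at most $k=\|T\|-1$ features. As $T$ has size $2k+3$, the upper bound follows from (1).

Conversely, let $k$ attain the maximum. Its value is at least 1, so $\min\{n,2^k\}\ge k+2$. List the subsets of $[k]$ by non-decreasing size and let $\mathcal D$ consist of the first $\min\{n,2^k\}$ of them. This family contains all singletons. By Lemmas 4 and 5, the CI $P(\mathcal D,\emptyset,1)$ attains the bound.

(b) Put $t=\lfloor\delta/2\rfloor$ and $\kappa=\kappa(n,t)\ge2$.

For the upper bound, let $|E|\le n$ and $\delta(E)\le\delta$. Let $T$ be a smallest DT for $E$ and put $s=\|T\|$. If $s\le r$, then $dts_r(E)=dts(E)$, so assume $s>r$. Choose a minimal support set $S\subseteq\mathrm{feat}(T)$. Let $N$ be the number of leaves of a smallest DT for $E$ with features in $S$.

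By (1) we have $N\le\min\{n,2^s\}$. Lemma 6 and $s\le B(s,t)$ give
$$N\le2^{2t+2}B(s,t)\le16^tB(s,t).$$
Lemma 2 now yields $\kappa N/s\le48n$, and clearly $rN/s\le n$. Therefore
$$\frac{dts_r(E)}{dts(E)}\le\frac Ns\le\frac{49\,n}{r+\kappa}.$$

For the lower bound we may assume $n\ge8(r+\kappa)$, since the gap is always at least 1. Let $j\in[t]$ satisfy $\kappa=jn^{1/j}$. As $\kappa<n$, we have $j\ge2$. Put $k=\lceil\kappa\rceil$, so that $2k\le n$ and $\binom kj\ge(k/j)^j\ge n$.

Start with the $2k$ subsets of $[k]$ of the form $\emptyset$, $\{i\}$ or $\{1,i\}$. Add further subsets by non-decreasing size until there are $n$ sets. The resulting family $\mathcal D$ is closed under taking subsets, and its sets have at most $j$ elements.

Both $\emptyset$ and $\{1\}$ are valid choices of $z$. Take one for which $P=P(\mathcal D,z,2r+1)$ has at least $n/2>2r+1$ negative examples. Lemmas 3, 4 and 5 give
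$$\delta(P)\le2j\le\delta,\qquad dts_r(P)\ge n/8,\qquad dts(P)\le2k+4r+3=O(r+\kappa).\qquad◀$$

### 1.2 For Height

Let $a\ge1$, and let $A$ be a rooted tree in which every inner node has a left and a right child. For each leaf $\ell$ of $A$, the CI $Q=Q(A,a)$ has one negative example $q_\ell$ and $a$ positive examples $p_{\ell,1},\dots,p_{\ell,a}$. We call these the examples *of* $\ell$.

The feature $f_{\ell,i}$ is 1 only on $p_{\ell,i}$. For each inner node $v$ of $A$, the feature $g_v$ is 1 exactly on the examples of the leaves in the right subtree of $v$. Let $S_A$ be the set of all features $f_{\ell,i}$.

► **Lemma 8.** *The CI $Q$ has exactly one minimal support set, namely $S_A$. If every leaf of $A$ has at most $\rho$ turns, then $\delta(Q)\le2\rho+1$.*

**Proof.** The feature $f_{\ell,i}$ separates $p_{\ell,i}$ from all negative examples, and no other feature separates it from $q_\ell$. This proves the first claim. For the second, a negative example is 1 on at most $\rho$ features and a positive example on at most $\rho+1$. ◀

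► **Lemma 9.** *Let $R$ be a set of features of the form $g_v$, and let $L$ be the set of leaves on whose examples all features of $R$ are 0. Then $dth(Q,S_A\cup R)\ge a|L|$.*

**Proof.** The examples $q_\ell$ with $\ell\in L$ are 0 on all of $S_A\cup R$. They therefore follow a common path in any DT with these features. For $\ell\in L$, the example $p_{\ell,i}$ can leave this path only at a node that tests $f_{\ell,i}$. In a DT for $Q$, the path must thus test all these $a|L|$ features. ◀

Let $T_Q$ be obtained from $A$ by testing $g_v$ at each inner node $v$, and by replacing each leaf $\ell$ with a chain that tests $f_{\ell,1},\dots,f_{\ell,a}$. The chain answers positive at the first 1, and negative if it finds none.

► **Lemma 10.** *The tree $T_Q$ is a DT for $Q$, and so $dth(Q)\le\mathrm{height}(A)+a$.*

**Proof.** The features $g_v$ send the examples of $\ell$ to the chain of $\ell$, which classifies them correctly. ◀

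The next three lemmas give the upper bounds. In all of them, $E$ is a CI with at most $n$ examples and $h=dth(E)$.

► **Lemma 11.** *We have $dth_0(E)<2^h$. If $\delta(E)\le\delta$, then also $dth_0(E)<2^\delta B(h,\lceil\delta/2\rceil)$.*

**Proof.** The features of any DT for $E$ contain a minimal support set. So by (1), $dth_0(E)$ is less than the number of leaves of any DT for $E$. A DT $T$ of height $h$ gives the first claim.

For the second, take a far pair for $\mathrm{feat}(E)$. For each cell $X$, reduce $T$ with respect to $X$ to obtain $T_X$. By Lemma 1, an inner node of $T_X$ with $i$ turns satisfies $2i+1\le\delta$, that is, $i<\lceil\delta/2\rceil$. By (2), $T_X$ has at most $B(h,\lceil\delta/2\rceil)$ leaves. Testing all of $K$ and then running the appropriate $T_X$ gives a DT for $E$ with at most $2^\delta B(h,\lceil\delta/2\rceil)$ leaves. ◀

► **Lemma 12.** *For every $r\ge1$ we have $dth_r(E)\le h+hn/r$.*

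**Proof.** In a DT for $E$ of height $h$, call an inner node *heavy* if more than $hn/r$ examples reach it. Each of the depths $0,\dots,h-1$ has fewer than $r/h$ heavy nodes, so there are at most $r$ in total. Ancestors of heavy nodes are heavy.

Fix a minimal support set $S$. Replace the subtree at each topmost non-heavy inner node by a DT with features in $S$ for the examples that reach it. By (1), height $hn/r$ suffices for each replacement. Only heavy nodes can now test a feature outside $S$. ◀

► **Lemma 13.** *Let $H=dth_0(E)$ and $x=n-H$. If $x\le n/2$, then $h\ge\log x+n/x-5$.*

**Proof.** Let $T$ be a reduced DT for $E$ of height $h$, and let $S\subseteq\mathrm{feat}(T)$ be a minimal support set. Then
$$H\le dth(E,S)\le|S|\le\|T\|\le n-1.$$
So $x\ge1$, and at most $\|T\|-|S|\le x-1$ nodes of $T$ test a feature outside $S$.

Start with $X=E$. As long as some feature of $S$ splits $X$ into two parts of at least two examples each, replace $X$ by a part that maximises $dth(\cdot,S)$. A step that discards $c\ge2$ examples lowers $dth(X,S)$ by at most 1. It therefore lowers $|X|-dth(X,S)$ by at least $c-1\ge c/2$. This quantity is initially at most $x$ and stays positive by (1). Hence the final set $X$ misses at most $2x$ examples of $E$.

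The tree $T$ has at least $H+1$ leaves, each reached by an example. So at least $n-3x+1$ of them are reached by $X$. Delete the nodes not reached by $X$ and bypass the nodes left with one child. The resulting tree $T'$ has height at most $h$, and $\|T'\|\ge n-3x$.

If both children of a node of $T'$ are inner, the node sends at least two examples of $X$ each way. By the choice of $X$, its feature is outside $S$. There are thus at most $x-1$ such nodes, and so $T'$ has at most $x$ inner nodes at each depth.

Also, $T'$ has fewer than $2x$ nodes of depth less than $\lceil\log x\rceil$. Since $2^h>H\ge x$, we have $h\ge\lceil\log x\rceil$. Therefore
$$n-3x\le\|T'\|\le2x+x(h-\log x),$$
which rearranges to the claim. ◀

► **Theorem 14.** *For CIs with binary features the following hold.*

*(a) As $n\to\infty$,*
$$G_h(n)=\frac{n}{\log n+2\sqrt{\log n}-\frac12\log\log n+O(1)}.$$

*(b) For all $n\ge2$, $r\ge0$ and $\delta\ge2$, with absolute constants,*
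$$G_h(n,r,\delta)=\Theta\Big(1+\frac{n}{r+\kappa(n,\lceil\delta/2\rceil)}\Big).$$

**Proof.** (a) Let $n$ be large, and put $\lambda=\log n$ and $\Lambda=\lambda+2\sqrt\lambda-\frac12\log\lambda$.

For the lower bound on $G_h(n)$, let $a=\lceil\sqrt\lambda\rceil$ and $m=\lfloor n/(a+1)\rfloor$. Let $A$ have $m$ leaves and height $\lceil\log m\rceil\le\lambda-\log a+1$. The CI $Q(A,a)$ has at most $n$ examples. Lemmas 8, 9 (with $R=\emptyset$) and 10 give
$$\frac{n}{G_h(n)}\le\frac{n}{am}\,(\lambda-\log a+1+a)\le\Big(1+\frac1a\Big)\Big(1+\frac1m\Big)(\lambda-\log a+1+a)=\Lambda+O(1).$$

For the upper bound, let $|E|\le n$, $h=dth(E)$ and $H=dth_0(E)$. We show that $nh/H\ge\Lambda-8$. By Lemma 11, $h\ge\log(H+1)$. If $H<n/2$, then $nh/H\ge2(\lambda-1)\ge\Lambda$, because $\log(H+1)/H$ decreases in $H$.

Otherwise $h\ge\lambda-1$ and $y=n/(n-H)\ge2$. Lemma 13 gives $h\ge\lambda-\log y+y-5$. Hence
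$$\frac{nh}{H}=\frac{h}{1-1/y}\ge h+\frac hy\ge\lambda+y+\frac\lambda y-\log y-6.$$
With $y=\theta\sqrt\lambda$, the right-hand side equals
$$\Lambda-6+\sqrt\lambda\,\Big(\theta+\frac1\theta-2\Big)-\log\theta.$$
The bracket is non-negative and $\sqrt\lambda\ge1$. So this is at least $\Lambda-8+\theta-\log\theta\ge\Lambda-8$.

(b) Put $u=\lceil\delta/2\rceil$ and $\kappa=\kappa(n,u)\ge2$.

For the upper bound, let $|E|\le n$, $\delta(E)\le\delta$ and $h=dth(E)$. By (1) and Lemma 11,
$$dth_0(E)\le\min\{n,\,2^h,\,4^uB(h,u)\}.$$
By Lemma 2 the gap is at most $48n/\kappa$, which suffices when $r\le\kappa$. When $r>\kappa$, we use the bound $1+n/r$ of Lemma 12.

For the lower bound we may again assume $n\ge8(r+\kappa)$. Let $j\in[u]$ satisfy $\kappa=jn^{1/j}$; as before, $j\ge2$. Put
$$k=2r+\lceil\kappa\rceil,\qquad a=\min\{k,\lfloor n/k\rfloor-1\},\qquad m=\Big\lfloor\frac{n}{k(a+1)}\Big\rfloor.$$
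Then $4k\le n\le\binom kj$ and $a,m\ge1$. We also have $m\le\binom k{j-2}$. Indeed, either $a=\lfloor n/k\rfloor-1$ and $m=1$, or $a=k$ and $m\le\binom kj/k^2\le\binom k{j-2}$.

In the complete binary tree of height $k$, choose $m$ leaves with $j-2$ turns. Keep only the paths to these leaves and bypass the nodes with one child. This gives a tree $A'$ of height at most $k$ with $m$ leaves, each having at most $j-2$ turns.

To form $A$, take a path of $k-1$ inner nodes joined by left arcs, and put a copy of $A'$ in each of the $k$ free child positions. Then $A$ has height less than $2k$ and has $km$ leaves, each with at most $j-1$ turns.

The CI $Q=Q(A,a)$ has $km(a+1)$ examples, a number between $n/2$ and $n$. By Lemma 8, $\delta(Q)\le2j-1\le\delta$. The right subtree of any node of $A$ lies within one copy of $A'$. So any $r\le k/2$ features $g_v$ are all 0 on the examples of at least $km/2$ leaves. Lemmas 8, 9 and 10 give
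$$dth_r(Q)\ge\frac{akm}{2}\ge\frac n8,\qquad dth(Q)\le3k=O(r+\kappa).\qquad◀$$

The same arguments bound the loss in terms of the optimum.

► **Corollary 15.** *Fix $\delta\ge2$. Every CI $E$ with binary features and $\delta(E)\le\delta$ satisfies*
$$dts_0(E)=O\big(dts(E)^{\lfloor\delta/2\rfloor}\big),\qquad dth_0(E)=O\big(dth(E)^{\lceil\delta/2\rceil}\big),$$
*and neither exponent can be lowered.*

**Proof.** The first bound is Lemma 6, applied to a smallest DT $T$ and a minimal support set $S\subseteq\mathrm{feat}(T)$. The second is Lemma 11.

Let $t$ be the exponent in question. If $t\ge2$, take the instances from Theorem 7(b) or Theorem 14(b) with $r=0$ and $n$ large. Their optimum is $O(n^{1/t})$, while their value on the minimal support set is at least $n/8$. If $t=1$, it suffices that the optimum is unbounded. This is shown by $Q(A,a)$ with $A$ a single leaf, which has maximum difference 1 and requires height $a$ by Lemma 9. ◀
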